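\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,framed,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ve}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\A}{\mathsf{A}}

\begin{document}
\title{A Fast Approximation Scheme for 5G Scheduling with Tree-Structured Mid-haul Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink scheduling in a virtualized 5G access network whose $m$ remote units share a mid-haul of limited capacity. In each slot the scheduler faces a weighted rate-maximization problem, called {\sc Single Shot}, for which Sinha, Andrews and Ananth gave $2$-approximation algorithms. We give a randomized algorithm that respects every capacity and, with high probability, attains a $1-\ve$ fraction of the optimum. It uses $\tO(N+m\ve^{-3/2})$ arithmetic operations, where $N$ is the number of air-interface rates in the input. For integer rates and capacities, the same bound holds, up to factors polylogarithmic in the capacity, when the mid-haul is a tree of arbitrary depth with a constraint on every link. A deterministic variant uses $\tO(N+m\ve^{-2})$ operations. Finally, the problem is NP-hard with one remote unit and two users, and the exponent of $1/\ve$ cannot be below $1$ under the Strong Exponential Time Hypothesis.
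\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a virtualized 5G radio access network, one central unit (CU) schedules the transmissions of many remote units (RUs). Data reach the RUs over a shared \emph{mid-haul}, typically a passive optical network (PON), and are sent over the air without being queued. The CU must therefore decide jointly which user receives each resource block (RB) and how the mid-haul capacity is divided.

Sinha, Andrews and Ananth \cite{saa} formulated this per-slot decision as the {\sc Single Shot} problem, with one capacity for the PON and one for each RU. They gave a greedy $2$-approximation algorithm. When only the PON capacity is present, they also gave an LP-based $2$-approximation algorithm and a pseudo-polynomial exact algorithm. General tools improve the ratio at a high price in running time. For example, textbook value scaling \cite{lawler} leads to an approximation scheme whose running time is at least quadratic in the total number of RBs. Moreover, a mid-haul with several aggregation stages has more than two levels of constraints.

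This raises the following question: can the CU come arbitrarily close to the optimum in time nearly linear in the input, however many stages the mid-haul has? We show that it can on every tree. Up to logarithmic factors, the cost beyond reading the input is $\ve^{-3/2}$ per RU, independently of the number of users, the number of RBs and the depth of the tree.

The paper proceeds as follows:
\begin{itemize}
\item In Section~\ref{s:model}, we describe the model and state the main theorem with its assumptions.
\item In Section~\ref{s:hard}, we examine how far the theorem could be improved.
\item In Section~\ref{s:struct}, we develop the structural results. The central one shows that many subproblems can be pruned coarsely in such a way that their errors cancel.
\item In Section~\ref{s:single}, we treat a single capacity constraint, for all values of the capacity at once.
\item In Section~\ref{s:general}, we solve the general problem. The key step prevents errors from accumulating along a long chain of links.
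\item In Section~\ref{s:related}, we discuss earlier work and the ideas borrowed from it.
\end{itemize}

\section{Problem Formulation}\label{s:model}
\emph{System Model:} There are $m$ RUs, each with $\kappa$ RBs and at least one user. The mid-haul is a rooted tree of $O(m)$ links (links in series can be merged). The root link leaves the CU and has finite capacity $C$, and each leaf link feeds one RU. Link $u$ has capacity $C_u$ and serves the set $\mathcal{D}_u$ of RUs below it. We may assume that capacities are positive and do not increase away from the root. The model of \cite{saa} is the \emph{two-level} case, in which the children of the root are the $m$ leaves, with capacities $C_1,\dots,C_m$.

\emph{Decision Variables and Constraints:} User $j$ of RU $i$ has air-interface rate $\gamma_{ijk}\ge0$ on RB $k$. Let $N$ be the number of triples $(i,j,k)$. A schedule consists of assignments $x_{ijk}\in\{0,1\}$ and real rates $y_{ijk}$ such that
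\begin{align}
0\le y_{ijk}&\le\gamma_{ijk}x_{ijk}, &&\forall i,j,k,\\
\textstyle\sum_j x_{ijk}&\le1, &&\forall i,k,\\
\textstyle\sum_{i\in\mathcal{D}_u}\sum_{jk}y_{ijk}&\le C_u, &&\forall u.
\end{align}

\emph{Objective:} Given weights $w_{ij}\ge0$, {\sc Single Shot} asks for a schedule that maximizes $\sum_{ijk}w_{ij}y_{ijk}$. We write $\mathsf{OPT}$ for the maximum. The weights are marginal utilities in gradient scheduling \cite{stolyar} and queue lengths in {\sc Max-Weight} scheduling \cite{te}.

\emph{Model of Computation:} Time counts arithmetic operations and comparisons. The notation $\tO(\cdot)$ hides factors polylogarithmic in $N$, $C$ and the inverse accuracy. ``With high probability'' means with probability at least $1-\ve/N$.

\begin{framed}
\begin{theorem}[Main Result]\label{t:main}
Let $0<\ve<1$, and suppose that the mid-haul is either
\begin{itemize}
\item[(a)] two-level, with real rates and capacities, or
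\item[(b)] any tree, with integer rates $\gamma_{ijk}$ and integer capacities.
\end{itemize}
A randomized algorithm finds, in time $\tO(N+m\ve^{-3/2})$, a feasible schedule whose objective is at least $(1-\ve)\mathsf{OPT}$ with high probability. A deterministic algorithm attains the same ratio in time $\tO(N+m\ve^{-2})$.

In case (a), the hidden factors do not depend on $C$. In case (b), the same run also produces a table from which the optimum for any root capacity $c\le C$ can be read, within a factor $1-\ve$, in time $\tO(1)$.
\end{theorem}
\end{framed}

\section{Hardness of {\sc Single Shot}}\label{s:hard}
We use the following result of \cite{abhs}. Under the Strong Exponential Time Hypothesis (SETH), for every $\eta>0$ there is an $\eta'>0$ such that {\sc Subset Sum} with $\kappa$ numbers and target $T$ cannot be solved in time $O(T^{1-\eta}2^{\eta'\kappa})$. For randomized algorithms, SETH is understood in its randomized form.

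\begin{lemma}\label{l:hard}
{\sc Single Shot} with integer data is NP-hard for one RU and two users. Under SETH, for no $\eta>0$ can this case be approximated within $1-\ve$ in time $\mathrm{poly}(N,\log C)\,\ve^{-1+\eta}$.
\end{lemma}
\begin{IEEEproof}
Take positive integers $a_1,\dots,a_\kappa\le T$ with sum $A$. User 1 has weight $2$ and rates $a_k$, user 2 has weight $1$ and rates $3a_k$, and $C=A+2T$. We may assume that every RB is assigned. Let $s$ be the sum of the $a_k$ over the RBs of user 2. Full transmission has rate $A+2s$ and value $2A+s$. If $s>T$, then $2(s-T)$ units of weight at least $1$ must be withheld. The value is thus at most $2A+T-|s-T|$, with equality when $s=T$. Hence an approximation with $1/\ve=2A+T+1=O(\kappa T)$ decides {\sc Subset Sum}.
\end{IEEEproof}

The \emph{convolution} of two sequences is $(\A_1\star\A_2)[k]=\max_{i+j=k}(\A_1[i]+\A_2[j])$. For sequences with increments in $\{0,1\}$, the best exponent known to us is $3/2$ \cite{cdxz}. Computing our table with a smaller exponent would improve on it.

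\begin{lemma}\label{l:barrier}
Suppose that the table in Theorem~\ref{t:main} can be computed for one RU and two RBs in time $\tO(N+\ve^{-\rho})$, where $\rho\ge1$. Then sequences $\A_1,\A_2$ indexed by $0,\dots,n$, with increments in $\{0,1\}$, can be convolved in time $\tO(n^\rho)$.
\end{lemma}
\begin{IEEEproof}
Assume $\A_1[0]=\A_2[0]=0$. For $h=1,2$ and each $i$, create a user who can use only RB $h$, with rate $n+i$ and weight $(2n+\A_h[i])/(n+i)\ge1$. At capacity $2n+k$, where $0\le k\le2n$, users $i$ and $j$ earn at most $4n+\A_1[i]+\A_2[j]-\max\{i+j-k,0\}$, with equality when $i+j=k$. Since the increments lie in $\{0,1\}$, the optimum is $4n+(\A_1\star\A_2)[k]\le6n$. The table for $\ve=1/(7n)$ determines this integer.
\end{IEEEproof}

\section{Structural Results}\label{s:struct}
We describe an RB, a group of RBs and a whole subtree by the same kind of object. Throughout, $\delta$ is a sufficiently small power of $1/2$.

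\begin{definition}
A {\sc Menu} $P$ is a finite set consisting of $(0,0)$ and pairs $(y,v)$ of \emph{rate} $y>0$ and \emph{value} $v\ge0$. A \emph{use} of $P$ is one of its pairs multiplied by a scalar in $[0,1]$. We write $f_P(c)$ for the largest value of a use of rate at most $c$. A \emph{plan} of several menus is a sum of one use of each.
\end{definition}

The menu of RB $k$ at RU $i$ has the pairs $(\gamma_{ijk},w_{ij}\gamma_{ijk})$. The best value of a plan of rate at most $c$ is $(\bigoplus_k f_{P_k})(c)$, where
\[
(f\oplus g)(c)=\max_{0\le y\le c}\big(f(c-y)+g(y)\big).
\]
After $P$ is sorted by rate, $f_P$ can be evaluated by binary search, using prefix maxima of $v$ and suffix maxima of $v/y$.

\begin{definition}
A menu $P$ is {\sc Standard} if its nonzero rates lie in $[1,C]$. It \emph{$\rho$-approximates} $F$ if $\rho F\le f_P\le F$ on $[0,C]$.
\end{definition}

\begin{lemma}\label{l:basic}
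Given menus with $n$ pairs in total, let $F(c)$ be the best value of a plan of rate at most $c$. In (i) and (ii), plans may also be subject to link constraints.
\begin{enumerate}
\item[(i)] $F$ is non-decreasing, and $F(tc)\ge tF(c)$ for $t\in[0,1]$. Hence $f_P\le F$ if all pairs of $P$ satisfy $v\le F(y)$.
\item[(ii)] Let the menus be standard and the link capacities at least $1$. If $f_P\le F$ on $[0,C]$ and $f_P\ge\rho F$ on $[1,C]$, then $P$ can be turned into a standard menu, no larger, that $\rho$-approximates $F$.
\item[(iii)] Some optimal plan is {\sc Almost Discrete}: all of its uses but at most one are pairs of their menus.
\item[(iv)] Let $\hat F(c)$ be the optimum when each menu may supply a convex combination of its pairs. The function $\hat F$ can be computed in time $O(n\log n)$. It is attained by taking a pair from every menu but one, and a combination of two pairs from that one. If all rates are at most $c$, then $F(c)\le\hat F(c)\le2F(c)$.
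\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (i), multiply a plan by $t$. For (ii), scale pairs of rate above $C$ down to rate $C$, and raise rates in $(0,1)$ to $1$. This does not increase $f_P$ and leaves it unchanged on $[1,C]$. On $[0,1]$, $F$ is linear, because it is optimal to use only a pair with the largest $v/y$. Thus $f_P(c)\ge cf_P(1)\ge\rho F(c)$ there.

Parts (iii) and (iv) are from \cite[Sec.~V]{saa} and \cite{sz}. For (iii), fill the capacity with the chosen pairs in decreasing order of $v/y$. For (iv), fill it with the rising edges of the menus' upper convex hulls in decreasing order of slope. The exceptional menu contributes at most $F(c)$, and so do the others together.
\end{IEEEproof}

The next lemma will confine each menu to a narrow strip around a line through the origin.

\begin{lemma}\label{l:strip}
Let $F=\bigoplus_k f_{P_k}$ satisfy $F(B)\le1$, and let $\beta\le1$ be a power of two. Put
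\[
\lambda_k(\beta)=\max\{(v-\beta)/y:\ (y,v)\in P_k,\ y>0\}.
\]
Let $\Lambda_\beta$ be the $(4/\beta)$-th largest of these numbers if it exists and is positive, and $0$ otherwise. Then every use $(y,v)$ in an optimal plan for a capacity $c\le B$ satisfies $\Lambda_\beta y-v\le\beta$.
\end{lemma}
\begin{IEEEproof}
Assume $\Lambda_\beta>0$. At least $4/\beta$ menus have a \emph{spare} pair $(y',v')$ with $v'\ge\beta+\Lambda_\beta y'$. Fewer than $1/\beta$ menus contribute more than $\beta$ to the plan. Excluding these and the menu of $(y,v)$ leaves at least $3/\beta$ menus with spare pairs. These pairs have total value above $F(B)$, so their total rate exceeds $B\ge y$.

Remove $(y,v)$ from the plan. Switch the remaining menus to their spare pairs one at a time, scaling the last pair so that the new uses have total rate exactly $y$. The plan remains feasible. A full switch gains at least $\Lambda_\beta$ times its new rate, and the last switch gains at least $\Lambda_\beta$ times its new rate minus $\beta$. The net gain is at least $\Lambda_\beta y-\beta-v$, and by optimality it is not positive.
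\end{IEEEproof}

Our only randomized subroutine is the following known result.

\begin{lemma}[Monotone Convolution \cite{cdxz,bdp,bc}]\label{l:conv}
Let two non-decreasing sequences have length at most $n$ and entries in $\{0,\dots,M\}$, where $n\le M$. Their convolution, and a maximizing pair of indices for each entry, can be found with high probability in time $\tO(n\sqrt M)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:conv}.
\end{IEEEproof}

We always apply it with $M=\tO(1/\delta)$, after subtracting from each sequence its first entry. By repetition, we may assume that all calls succeed. Direct evaluation takes time $O(nM)$ and is deterministic. It turns $\delta^{-3/2}$ into $\delta^{-2}$ in every time bound below.

We now come to the main structural result. Suppose that $r$ planar sumsets must be pruned, with an average error of about $\delta$ each. Rounding each to a grid of mesh $\delta$ costs $\tO(\delta^{-3/2})$ per sumset. By making the errors cancel, we pay this amount only once for all $r$.

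\begin{framed}
\begin{lemma}[Simultaneous Pruning]\label{l:sketch}
Let $r$ be a power of two with $1\le r\le1/\delta$. Given non-empty finite sets $X_1,X_2\subset[0,1]^2$, one can compute in time $\tO(|X_1|+|X_2|+\delta^{-3/2}/r)$ a subset of $X_1+X_2$ of size $\tO(\delta^{-3/2}/r)$, called its \emph{sketch}, with the following property. Take any $q\le r$ such sumsets and a point $(a_i,e_i)$ in each. Then their sketches contain points $(a_i',e_i')$ with
\begin{align*}
\textstyle\sum_i a_i'&\le\textstyle\sum_i a_i+O\big(r\delta\log^2(1/\delta)\big),\\
\textstyle\sum_i e_i'&\ge\textstyle\sum_i e_i-6q\delta .
\end{align*}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{a:sketch}.
\end{IEEEproof}

\emph{Note:} Every pair $(y,v)$ that we compute stores pointers to the uses, or to the rounded LP solution, from which it was formed. It therefore encodes a schedule of rate at most $y$ and value at least $v$. Following the pointers recovers that schedule within the stated time bounds.

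\section{Algorithm for an Overall PON Capacity Constraint}\label{s:single}
In this section there is a single constraint. Because the result will be used inside a tree, we need it for all values of the capacity. We first use Lemma~\ref{l:sketch} to halve the number of menus that lie in a common strip.

\begin{lemma}\label{l:merge}
Let $r\in[1,1/\delta]$ and $B\in[2,2C]$ be powers of two, let $b=8/r$, and let $\Lambda\ge0$. Let $Q_1,\dots,Q_{2r}$ be menus with $n$ pairs in total, all satisfying
\[
v\le y,\qquad |v-\Lambda y|\le b/2 .
\]
Suppose that $G=\bigoplus_k f_{Q_k}$ has $G(B)\le1$. In time $\tO(n+\delta^{-3/2})$ one can compute menus $Q_1',\dots,Q_r'$, with $\tO(\delta^{-3/2})$ pairs in total, such that $Q_i'$ consists of plans of $Q_{2i-1},Q_{2i}$ and $\bigoplus_i f_{Q_i'}\ge G-\tO(\delta)$ on $[0,B]$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:merge}.
\end{IEEEproof}

\begin{framed}
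\begin{theorem}\label{t:flat}
Given any number of standard menus $P_k$ with $n$ pairs in total, one can compute in time $\tO(n+\delta^{-3/2})$ a standard menu of size $\tO(1/\delta)$ that $(1-\delta)$-approximates $F=\bigoplus_k f_{P_k}$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
By Lemma~\ref{l:basic}(ii), it suffices to handle $c\in[B/2,B]$ for each power of two $B\in[2,2C]$ and to take the union of the resulting menus. Fix $B$, and assume $F(B)>0$. Scale pairs of rate above $B$ down to rate $B$, and divide all values by $\hat F(B)$. Now $1/4\le F(c)\le1$ on $[B/2,B]$, and every nonzero pair has $v\le1\le y$.

\emph{Classes:} Put menu $k$ in the class of the smallest $\beta\in\{2\delta,4\delta,\dots,1\}$ for which $\lambda_k(\beta)\le\Lambda_\beta$. The value $\beta=1$ always qualifies. All pairs in class $\beta$ satisfy $v-\Lambda_\beta y\le\beta$. If $\beta>2\delta$, each member of the class has $\lambda_k(\beta/2)>\Lambda_{\beta/2}$, so the class has fewer than $8/\beta$ members.

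Scale down each pair of class $\beta$ that has $\Lambda_\beta y-v>\beta$ until equality holds. By Lemma~\ref{l:strip}, this does not change $F$ on $[0,B]$. Class $\beta$ now lies in the strip $|v-\Lambda_\beta y|\le\beta$. Let $F_\beta$ be the optimum of this class alone, so that $F=\bigoplus_\beta F_\beta$ on $[0,B]$.

\emph{The class $\beta=2\delta$:} Take the solution in Lemma~\ref{l:basic}(iv). Replace its one convex combination by the use of equal rate obtained from the higher-rate pair. Both lie in the strip, so the loss is at most $4\delta$. Hence $\max\{\hat F_\beta-4\delta,0\}$ is a non-decreasing, attainable lower bound on $F_\beta$, with error at most $4\delta$.

\emph{The other classes:} Pad class $\beta$ to $8/\beta$ menus with copies of $\{(0,0)\}$. Apply Lemma~\ref{l:merge} with $\Lambda=\Lambda_\beta$ and $r=4/\beta,2/\beta,\dots,1$ in turn. Its hypotheses persist, since a plan of two menus lies in a strip of twice the width. The final menu approximates $F_\beta$ from below on $[0,B]$, with error $\tO(\delta)$.

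\emph{Combining the classes:} There are $J=\log_2(1/\delta)$ classes. Sample their approximations at the multiples of $\delta B$ in $[0,B]$, round down to multiples of $\delta$, and convolve the $J$ sequences by Lemma~\ref{l:conv}. Each entry of the result gives a pair with $v\le F(y)$. For $c\in[B/2,B]$, split $c$ optimally among the classes and round each share up to the grid. This exhibits a pair of rate at most $(1+2J\delta)c$ and value at least $F(c)-\tO(\delta)$. Scaled to fit into $c$, it has value at least $(1-\tO(\delta))F(c)$.

Lemmas~\ref{l:conv} and~\ref{l:merge} are invoked here $\tO(1)$ times. Dividing $\delta$ by a polylogarithmic factor completes the proof.
\end{IEEEproof}

Algorithm~\ref{alg:combine} collects these steps.

\begin{algorithm}
\caption{{\sc Combine}}\label{alg:combine}
\begin{algorithmic}[1]
\FOR{each power of two $B\in[2,2C]$}
\STATE Normalize the menus, classify them, and trim each class to its strip.
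\STATE Round the LP of class $2\delta$.
\STATE Reduce every other class to one menu by Lemma~\ref{l:merge}.
\STATE Convolve the classes and store the resulting pairs.
\ENDFOR
\STATE Return the stored pairs as a standard menu.
\end{algorithmic}
\end{algorithm}

\section{Approximation Scheme for the General {\sc Single Shot} Problem}\label{s:general}
\subsection{Two-Level Mid-hauls}
\begin{IEEEproof}[Proof of Theorem~\ref{t:main}(a)]
Assume $\ve<1/2$. At RU $i$, scale pairs of rate above $C_i$ down to rate $C_i$, and raise all nonzero rates to at least $\ve C_i/N$ without changing their values. Run {\sc Combine} with $\ve C_i/N$ as the unit of rate and $C_i$ as the capacity. Every use of the resulting menu respects $C_i$. Next, raise the nonzero rates of these $m$ menus to at least $\ve C/N$, and run {\sc Combine} on them with this unit and capacity $C$. Return the best use of rate at most $C$.

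In every call the capacity is $N/\ve$ units. With $\delta=\Theta(\ve)$, the time is therefore $\tO(N+m\ve^{-3/2})$, with no dependence on $C$. Since $m\kappa\le N$, raising the rates adds at most $\ve C_i$ to the load of RU $i$ and at most $2\ve C$ to the load of the root. An optimal schedule multiplied by $1-2\ve$ leaves room for both. The value returned is thus at least $(1-\delta)^2(1-2\ve)\mathsf{OPT}$, and it remains to rescale $\ve$.
\end{IEEEproof}

\subsection{A Chain of Links}
Running {\sc Combine} at every link of a tree of depth $h$ would require $\delta\approx\ve/h$, which costs a factor $h^{3/2}$. We avoid this with an asymmetric convolution. Traffic that joins a chain loses a factor $1-\delta$ once. Traffic already on the chain loses only in proportion to the width of the range of capacities being computed.

\begin{lemma}\label{l:window}
Let $f$ and $g$ be the functions of two sorted menus. Let $B_0<B\le\min\{2B_0,C\}$ be positive integers, and put $\Delta=B-B_0$. In time $\tO(\delta^{-3/2})$ one can compute a menu $H$ of $\tO(1/\delta)$ pairs, each with $y\le B$ and $v\le(f\oplus g)(y)$, such that for all $c\in[B_0,B]$,
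\[
f_H(c)\ge\Big(1-\frac{\delta\Delta}{B}\Big)\max_{0\le y\le c}\big(f(c-y)+(1-\delta)g(y)\big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:window}.
\end{IEEEproof}

Consider a chain of $h=O(m)$ links, numbered from the bottom, with positive integer capacities $C_1\le\dots\le C_h\le C$. The traffic that joins at link $t$ is described by a standard menu with function $g_t$. The optimum at link $t$ satisfies $F_0=0$ and
\begin{equation}\label{e:chain}
F_t(c)=(F_{t-1}\oplus g_t)(\min\{c,C_t\}).
\end{equation}

\begin{framed}
\begin{theorem}\label{t:chain}
If the $h$ menus have $n$ pairs in total, a standard menu of size $\tO(1/\delta)$ that $(1-\delta)$-approximates $F_h$ can be computed in time $\tO(n+h\delta^{-3/2})$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
For $s<t$, put $G_{s,t}=g_{s+1}\oplus\dots\oplus g_t$. A total rate of at most $C_{s+1}$ cannot overload links $s+1,\dots,t$. Hence
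\begin{equation}\label{e:jump}
F_t(c)=(F_s\oplus G_{s,t})(c)\qquad\text{for }c\le C_{s+1}.
\end{equation}

\emph{Windows:} For $1\le s<h$, let $s^-$ be $s$ with its lowest nonzero binary digit cleared. Define
\[
W_s=[C_{s^-+1},C_{s+1}],\qquad \omega_s=\ln(C_{s+1}/C_{s^-+1}),
\]
and let $W_0=[0,C_1]$ and $\omega_0=0$. Indices $s$ with the same value of $s-s^-$ have disjoint intervals $(s^-,s]$, so their $\omega_s$ sum to at most $\ln C$. Therefore
\begin{equation}\label{e:omega}
\textstyle\sum_s\omega_s\le(1+\log_2h)\ln C .
\end{equation}
The \emph{anchors} of $t$ are the $O(\log h)$ indices $t-1,(t-1)^-,\dots,0$. Their windows cover $[0,C_t]$, even if windows consisting of a single point are omitted.

\emph{Algorithm:} Run {\sc Combine} on the menus of each dyadic interval of indices. Every interval $(s,t]$ is a disjoint union of $O(\log h)$ dyadic intervals. For each anchor $s$ of $t$, one more call therefore gives a menu whose function $\tilde G_{s,t}$ lies between $(1-\delta)^2G_{s,t}$ and $G_{s,t}$ on $[0,C]$.

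For $t=1,\dots,h$, we build a menu with function $\tilde F_t$ as a union over the anchors $s$ of $t$. For $s=0$, take the pairs of $\tilde G_{0,t}$, scaled to rate at most $C_1$. For $s>0$, cut $W_s$ at the powers of two, and apply Lemma~\ref{l:window} to each piece with $f=\tilde F_s$ and $g=\tilde G_{s,t}$. Each $t$ needs $\tO(1)$ calls, which gives the bounds on time and size.

\emph{Accuracy:} Pairs obtained from anchor $s$ have rate at most $C_{s+1}$. By \eqref{e:jump} and induction, they encode feasible schedules, and $\tilde F_t\le F_t$. We claim that $\tilde F_t\ge\rho_tF_t$, where
\[
\rho_t=1-3\delta-\delta\textstyle\sum_{s<t}\omega_s .
\]
By \eqref{e:omega}, we may assume that all $\rho_t$ are positive. Since $F_t$ is constant beyond $C_t$, it suffices to consider $c\in W_s$ for an anchor $s$. The case $s=0$ is immediate. For $s>0$, the piece $[B_0,B]$ that contains $c$ has $\Delta/B\le\ln(B/B_0)\le\omega_s$. By induction $\tilde F_s\ge\rho_sF_s$, and also $(1-\delta)\tilde G_{s,t}\ge\rho_sG_{s,t}$. Lemma~\ref{l:window} and \eqref{e:jump} give
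\[
\tilde F_t(c)\ge(1-\delta\omega_s)\rho_sF_t(c)\ge\rho_tF_t(c).
\]
By \eqref{e:omega}, $\rho_h=1-\tO(\delta)$. Rescale $\delta$ and apply Lemma~\ref{l:basic}(ii).
\end{IEEEproof}

\subsection{Arbitrary Trees}
\begin{IEEEproof}[Proof of Theorem~\ref{t:main}(b)]
After scaling to rate at most $C$, the RB menus are standard. For each non-leaf link, call one child with the most RUs below it \emph{heavy} and the others \emph{light}. Joining each link to its heavy child divides the tree into chains, each of which starts at a leaf. A route from the root to a leaf contains at most $\log_2m$ light links.

Algorithm~\ref{alg:tree} processes these chains from the bottom up. Suppose that the menus of all light children of a chain $\rho$-approximate the optima of their subtrees. The recursion \eqref{e:chain} is monotone and positively homogeneous in the $g_t$. By Theorems~\ref{t:flat} and~\ref{t:chain}, the menu at the top of the chain is then a $\rho(1-\delta)^2$-approximation. At the root, the factor is at least $(1-\delta)^{2+2\log_2m}$, which is at least $1-\ve$ for a suitable $\delta=\Theta(\ve/\log 2m)$. The root menu is the required table.

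There are $O(m)$ links, and the menus passed to the two subroutines have $\tO(N+m/\delta)$ pairs in total. The time is thus $\tO(N+m\delta^{-3/2})$. Every stored pair encodes a feasible schedule, even if a randomized call fails.
\end{IEEEproof}

\begin{algorithm}
\caption{Approximation Scheme for {\sc Single Shot}}\label{alg:tree}
\begin{algorithmic}[1]
\FOR{each chain $u_1,\dots,u_h$, in bottom-up order}
\STATE $g_1\gets$ {\sc Combine} of the RB menus at the leaf $u_1$.
\STATE For $t\ge2$, $g_t\gets$ {\sc Combine} of the menus of the light children of $u_t$.
\STATE Compute the menu of $u_h$ by Theorem~\ref{t:chain}.
\ENDFOR
\STATE Return the schedule encoded by the most valuable pair of the root menu.
\end{algorithmic}
\end{algorithm}

\section{Discussion and Related Work}\label{s:related}
We have replaced the factor $2$ of \cite{saa} by an approximation scheme that runs in nearly linear time, and for integer data we have extended it to all trees. The result is asymptotic. Its logarithmic factors are large, and we have not evaluated it numerically. We leave open the best exponent of $1/\ve$ between $1$ and $3/2$, and whether the factor $m$ in front of it is necessary.

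The model and the almost discrete property are due to \cite{saa}. Their submodular formulation, combined with the continuous greedy algorithm \cite{ccpv}, gives a $1-1/e$ fraction of the optimum. The mere existence of a fully polynomial scheme follows from value scaling in the style of \cite{lawler}, which fills a table of length $\Theta(m\kappa/\ve)$ for each RB. Our contribution is the running time and its independence of the depth.

With one constraint, {\sc Single Shot} is the multiple-choice continuous knapsack problem, for which Ibaraki \cite{ibaraki} proved NP-hardness and gave approximation algorithms. For the related minimum-cost multiple-choice knapsack problem with $n$ items in $K$ classes, time $\tO(n+K\ve^{-2})$ is achieved in \cite{bfn}. For 0--1 knapsack with a $1+\ve$ capacity violation, Chen, Lian, Mao and Zhang obtained time $\tO(n+\ve^{-7/4})$ \cite{clmz25}. They later matched the exponent of monotone convolution \cite{clmz26}, using additive combinatorics. Those two results concern one constraint and no choice among users. The scheme of \cite{dks} allows tree-structured bounds on the number of items, together with one budget.

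Several of our tools are borrowed. Rounding both coordinates and then applying monotone convolution comes from \cite{bc}; see also \cite{gkst}. The approximation of a convex function by $O(\delta^{-1/2})$ tangents is classical \cite{rote}. Cancelling positive and negative changes against each other is familiar from proximity arguments \cite{ew}. The binary anchors resemble on-line convolution \cite{fs}, and the division into chains is the heavy-path decomposition \cite{st}.

\appendix
\subsection{Proof of Lemma~\ref{l:conv}}\label{a:conv}
\begin{IEEEproof}
Without the maximizing indices, the statement is \cite[Theorem~7]{bdp}. We recover the indices by random isolation, as in \cite{bc}. For a set $X$ of indices, convolve the non-decreasing sequences $2\A_1[i]+i+\mathbf{1}_X(i)$ and $2\A_2[j]+j$, whose entries are $O(M)$. Entry $k$ of the result exceeds $2(\A_1\star\A_2)[k]+k$ exactly when $X$ contains a maximizing $i$ for $k$.

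Sample $X$ at each density $2^{-t}$, $0\le t\le\lceil\log_2n\rceil$. For every $k$, one of these sets contains exactly one maximizer with constant probability. Repeating the test on the members of $X$ that have a given binary digit equal to one reveals that maximizer. Candidates can be checked directly, so $\tO(1)$ repetitions suffice.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{l:sketch}}\label{a:sketch}
\begin{IEEEproof}
Put $L=\log_2(1/\delta)$. For $0\le\ell\le L$, let $s_\ell=2^\ell r\delta$ and $S_\ell=4s_\ell$. Let $\Xi_\ell$ be the set of slopes $\alpha(1+j2^{-\ell})$, where $\alpha$ is a power of two in $[\delta,1/(2\delta)]$ and $j=0,\dots,2^\ell$.

A \emph{level-$\ell$ move of slope $\xi$} for a point $(a,e)\in X_1+X_2$ is a number $z$ with $|z|\le\min\{S_\ell,4\}$ such that some point $(a',e')$ of the sketch satisfies
\begin{equation}\label{e:move}
a'\le a+z+2\delta,\qquad e'\ge e+\xi z-2\delta .
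\end{equation}
A move of level $\ell$ is also a move of level $\ell+1$. In Steps 1 and 2 we build a sketch in which every point has a level-$\ell$ move of every slope in $\Xi_\ell$, for all $\ell\le L$. In Steps 3 and 4 we choose among these moves. That choice is needed only in the analysis.

\emph{Step 1: Levels with $s=s_\ell\le1$.} For $\xi\in\Xi_\ell$, $h=1,2$ and $j=0,\dots,1/s$, put
\[
\A_h[j]=\max_{\substack{(a,e)\in X_h\\ a\le(j+1)s}}\big(e-\xi\max\{a-js,0\}\big),
\]
omitting initial entries for which no point qualifies. These sequences are non-decreasing, with entries in $[-\xi s,1]$. Round them down to multiples of $\delta(1+\xi)$, so that they span $O(1/\delta)$ units, and convolve them. For each entry of the result, add to the sketch the sum of the two points that attain it.

Each $\A_h[j]$ is the larger of a prefix maximum of $e$ and the maximum of a linear function over the cell $js<a\le(j+1)s$. Once the convex hulls of the cells of this level are known, an entry costs $\tO(1)$. The sequences of one level have total length $O(|\Xi_\ell|/s)=O(L/(r\delta))$. By Lemma~\ref{l:conv}, the bounds on time and size are met.

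Now let $(a,e)=(a_1,e_1)+(a_2,e_2)$ and $j=\lfloor a_1/s\rfloor+\lfloor a_2/s\rfloor$. Suppose that entry $j$ is attained at indices $j_1+j_2=j$ by points $(a_h',e_h')$, with sum $(a',e')$. Put $\tilde a=\sum_h\max\{a_h',j_hs\}\ge a'$. Both $a$ and $\tilde a$ lie in $[js,(j+2)s]$, and maximality gives
\[
e'-\xi(\tilde a-js)\ge e-\xi(a-js)-2\delta(1+\xi).
\]
Thus $z=\tilde a-a-2\delta$ satisfies \eqref{e:move}, and $|z|\le2s+2\delta\le4s$.

\emph{Step 2: Levels with $s_\ell>1$.} For $\omega\in[0,1]$, let $\Psi(\omega)$ be the maximum of $e-\omega(a+e)$ over $X_1+X_2$. This convex function is the sum of the corresponding functions for $X_1$ and $X_2$, so it can be computed from their convex hulls. Starting at $\omega=0$, add a maximizer to the sketch, increase $\omega$ until its line lies $\delta$ below $\Psi$, and repeat.

Suppose that a step increases $\omega$ by $p$ and decreases the maximizer's $a+e$ by $p'$. Then $pp'\ge\delta$, and so $p+p'\ge2\sqrt\delta$. The sum of $p+p'$ over all steps is at most $5$. Hence we add $O(\delta^{-1/2})=O(\delta^{-3/2}/r)$ points. For any $(a,e)$ and $\xi\ge0$, the choice $\omega=\xi/(1+\xi)$ gives a sketch point with $e'-\xi a'\ge e-\xi a-\delta(1+\xi)$. Then $z=a'-a-\delta$ satisfies \eqref{e:move}, and $|z|\le4$.

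\emph{Step 3: Cancellation.} Fix the $q$ given points and a value of $\alpha$. Let $\xi^-<\xi^+$ be consecutive elements of $\Xi_\ell\cap[\alpha,2\alpha]$, so that $(\xi^+-\xi^-)S_\ell=\alpha S_0$. Call a set $I$ of the points \emph{$\ell$-bracketed} by $[\xi^-,\xi^+]$ if each $i\in I$ has two level-$\ell$ moves: an \emph{up move} $z_i^+\ge0$ of slope $\xi^-$ and a \emph{down move} $z_i^-\le0$ of slope $\xi^+$.

We claim that, for such a set, one can choose moves $z_i$ of slopes $\xi_i$ with
\begin{gather}
\Big|\sum_{i\in I}z_i\Big|\le S_\ell,\label{e:c1}\\
\sum_{i\in I}(\xi_i-\xi^-)z_i\ge-12(L-\ell+1)\alpha S_0.\label{e:c2}
\end{gather}

For $R\subseteq I$, put $U_R=\sum_R z_i^+$, $D_R=\sum_R|z_i^-|$ and $M_R=\min\{U_R,D_R\}$. We can \emph{steer} $R$ to any target $\tau$ with $|\tau|\le M_R$, as follows. Begin with all down moves and change them to up moves one at a time. The sum passes from $-D_R$ to $U_R$ in steps of at most $2S_\ell$, so at some time it is within $S_\ell$ of $\tau$. The down moves then in use have total size at most $D_R$, and also at most $U_R+|\tau|+S_\ell$. Therefore
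\begin{equation}\label{e:steer}
\sum_{i\in R}(\xi_i-\xi^-)z_i\ge-(\xi^+-\xi^-)(M_R+|\tau|+S_\ell).
\end{equation}

We prove the claim by downward induction on $\ell$. If $M_I<4S_\ell$, steer $I$ to $0$, and \eqref{e:steer} gives the claim. This case includes $\ell=L$, since $M_I\le4r=S_L$.

Otherwise, add points to a set $R$ one at a time until $M_R\ge4S_\ell$. Then $M_R\le5S_\ell$. For every point of $I\setminus R$, consider a level-$(\ell+1)$ move of slope $\xi^0=(\xi^-+\xi^+)/2$. Accept these moves one at a time, taking a non-negative move when the running sum is at most $0$ and a negative move otherwise. Stop when no move of the required kind is left. The accepted moves have a sum $Z$ with $|Z|\le S_{\ell+1}$. They contribute at least $-\alpha S_0$ to the left side of \eqref{e:c2}.

Let $I'$ be the remaining points of $I\setminus R$. Their moves of slope $\xi^0$ are all non-negative or all negative. Accordingly, $I'$ is $(\ell+1)$-bracketed by $[\xi^0,\xi^+]$ or by $[\xi^-,\xi^0]$. By induction, it has moves with a sum $Z'$ such that $|Z'|\le S_{\ell+1}$. They contribute at least $-12(L-\ell)\alpha S_0-\alpha S_0$, where the last term accounts for a change of the left endpoint from $\xi^0$ to $\xi^-$.

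Finally, steer $R$ to $\tau=-Z-Z'$. This is allowed because $|\tau|\le4S_\ell$, and it gives \eqref{e:c1}. By \eqref{e:steer}, $R$ contributes at least $-10\alpha S_0$. Adding the three contributions proves \eqref{e:c2}.

\emph{Step 4: Conclusion.} For each point, fix a level-$0$ move of every slope in $\Xi_0=\{\delta,2\delta,\dots,1/\delta\}$. If its move of slope $\delta$ is non-positive, accept that move. Otherwise, if its move $z$ of slope $1/\delta$ is non-negative, accept that one; here $e'\le2$ forces $z\le4\delta$. In both cases $a'\le a+6\delta$ and $e'\ge e-6\delta$.

For every other point, the moves change sign from positive to negative. These points can therefore be divided into at most $2L$ sets, each $0$-bracketed by some $[\alpha,2\alpha]$. Consider one such set $I$, and put $T=(12L+13)S_0$. If $U_I<T$, take all up moves. Otherwise, take up moves on a subset for which they sum to a number in $[T,T+S_0]$, and apply the claim to the rest. By \eqref{e:c1} and \eqref{e:c2}, the rest has $\sum\xi_iz_i\ge-\alpha T$. In either case,
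\[
\textstyle\sum_I\xi_iz_i\ge0,\qquad \sum_I z_i\le T+2S_0=O(Lr\delta).
\]
Summing \eqref{e:move} over all points proves the lemma.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{l:merge}}\label{a:merge}
\begin{IEEEproof}
Put $\sigma=r\delta\le1$, so that $b\sigma=8\delta$.

\emph{Construction:} We first enlarge each $Q_k$. For each grid rate $\bar y=\delta b(1+\sigma)^j\le2B$, $j\ge0$, take a pair with the largest $v/y$ among those of rate at least $\bar y$, if there is one, and add its multiple of rate $\bar y$. This adds $\tO(1/\sigma)$ uses to each menu and preserves the hypotheses.

For each power of two $Y\in[\delta b,B]$, put $\mu=\Lambda+2b/Y$ and define the \emph{deficit} of a pair or plan by
\[
d=\mu y-v=2by/Y-(v-\Lambda y).
\]
Pairs of rate at most $2Y$ have $-b/2\le d\le9b/2$. Map them into $[0,1]^2$ by
\[
a=(d+b/2)/(5b),\qquad e=y/(2Y).
\]
Compute the sketch of the sumset of the images of $Q_{2i-1}$ and $Q_{2i}$. Let $Q_i'$ consist of $(0,0)$ and the corresponding plans, over all $Y$. Lemma~\ref{l:sketch} gives the bounds on time and size.

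\emph{Accuracy:} Fix $c\le B$ and an almost discrete plan that attains $G(c)$. Delete its uses of rate below $\delta b$. Since $v\le y$, this loses at most $2r\delta b=16\delta$. Say that $i$ has \emph{scale} $Y$ if the uses of $Q_{2i-1}$ and $Q_{2i}$ have total rate in $(Y/2,Y]$. Every $i$ with positive rate has a scale, and at that scale its total deficit lies in $[0,3b]$.

Fix $Y$. Let the $q$ indices of this scale have total rate $y^*$, total value $v^*$ and total deficit $d^*$. Then $y^*\ge qY/2$ and $0\le d^*\le3br=24$.

At most one of their uses, say $(y,v)$ with deficit $d\le3b$, is not a pair of its menu. The enlarged menu has a pair of rate in $[y,(1+\sigma)y]$ whose ratio of value to rate is at least $v/y$. Indeed, either the pair from which $(y,v)$ was scaled or the pair at the next grid rate qualifies. Substitute this pair. Its rate is at most $2Y$, and its deficit is at most $d+\sigma\max\{d,0\}\le d+24\delta$.

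Now Lemma~\ref{l:sketch} applies. It gives pairs of the menus $Q_i'$ of this scale whose total rate $y'$ and total deficit $d'$ satisfy
\begin{align*}
y'&\ge y^*-12q\delta Y\ge(1-24\delta)y^*,\\
d'&\le d^*+24\delta+5b\cdot\tO(r\delta)=d^*+\tO(\delta).
\end{align*}
If $y'>y^*$, multiply all these pairs by $y^*/y'$. The new deficit is at most $\max\{d',0\}$, so both bounds remain valid because $d^*\ge0$. We now have rate at most $y^*$ and value at least
\[
\mu(1-24\delta)y^*-d^*-\tO(\delta)\ge v^*-\tO(\delta),
\]
where we used $\mu y^*=v^*+d^*\le25$. Summing over the $O(\log(C/\delta))$ scales completes the proof.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{l:window}}\label{a:window}
\begin{IEEEproof}
Put $\eta=\delta/16$. We apply Lemma~\ref{l:basic}(i) to $f$ and $g$ throughout.

\emph{Construction:} Let $Y$ run through $\Delta,2\Delta,4\Delta,\dots$, up to the first value that is at least $B$. For each $Y$, put
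\[
\theta=\eta Y,\qquad Z=g(Y)+f(B)\Delta/B,
\]
and skip $Y$ if $Z=0$. The first sequence consists of the values $f(\min\{i\theta,B\})$ that are at least $f(B_0)-g(Y)$, for integers $i\ge0$ with $B_0-Y\le i\theta\le B+\theta$. The second consists of the values $g(j\theta)$ for $0\le j\theta\le Y$.

Both sequences are non-decreasing and have length $O(1/\eta)$. Since $f(B)-f(B_0)\le f(B)\Delta/B$, each varies by at most $Z$. Round them down to multiples of $\eta Z$ and convolve. For each maximizing $(i,j)$, add to $H$ the pair with rate $(i+j)\theta$ and the rounded value, scaled down to rate $B$ if necessary. There are $O(\log C)$ values of $Y$, so only the lower bound on $f_H$ remains to be proved.

\emph{Accuracy:} Fix $c\in[B_0,B]$, and let $y$ attain
\[
\Phi=\max_{0\le y\le c}\big(f(c-y)+(1-\delta)g(y)\big).
\]
Take the smallest $Y\ge y$. If $Z=0$, then $\Phi=0$ and there is nothing to prove. Comparison with $y=0$ gives $\Phi\ge f(c)\ge f(B)/2$ and $f(c-y)\ge f(B_0)-g(Y)$. Hence $i=\lceil(c-y)/\theta\rceil$ is an index of the first sequence, and its entry before rounding is at least $f(c-y)$.

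Suppose first that $y>\Delta$. Then $Y<2y$, and so $Z\le2g(y)+2\Phi\Delta/B$. Take $j=\lfloor y/\theta\rfloor-1$. We have $(i+j)\theta\le c$ and $j\theta\ge(1-4\eta)y$. Entry $i+j$ of the convolution is therefore at least
\[
f(c-y)+(1-4\eta)g(y)-2\eta Z\ge(1-4\eta\Delta/B)\Phi .
\]

Suppose now that $y\le\Delta=Y$. Since $\Delta\le B_0\le c$, we may compare $y$ with $\Delta$, which gives
\[
(1-\delta)\big(g(\Delta)-g(y)\big)\le f(c)-f(c-\Delta)\le2\Phi\Delta/B .
\]
As $\delta\le1/2$, it follows that $Z\le g(y)+6\Phi\Delta/B$. Take $j=\lceil y/\theta\rceil$. Entry $i+j$ has rate at most $c+2\eta\Delta$ and value at least
\[
f(c-y)+g(y)-2\eta Z\ge(1-12\eta\Delta/B)\Phi .
\]
Scaling it to fit into $c\ge B/2$ retains at least a fraction $1-4\eta\Delta/B$ of this value.

In both cases $f_H(c)\ge(1-16\eta\Delta/B)\Phi=(1-\delta\Delta/B)\Phi$.
\end{IEEEproof}

\end{document}
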